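\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Proof of the Defense-Filter Error Bound\\ for Partially Observed Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defense filter makes it possible to estimate the Markov parameters of a partially observed linear system, up to a linear transformation, when adversarial attacks occur with probability $p<0.5$. In this paper, we give a short, self-contained proof of the finite-sample error bound that Kim and Lavaei stated for the constrained $\ell_2$-norm estimator in this setting. A pointwise inequality separates the excitation supplied by the inputs from the fluctuation caused by the attacks. Each is then bounded over its whole parameter space by integrating an exponential moment against a Laplace density. The proof needs no covering net, Gaussian concentration inequality, or localization of the error. It also supplies two uniformity steps that the original argument omits, and it yields explicit constants and a shorter sufficient time horizon.
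\end{abstract}

\section{Introduction}

Partial observation makes identification under attack difficult, because a single attack persists in the hidden state and contaminates many later outputs. When the disturbances are independent zero-mean Gaussian vectors, least squares estimates the Markov parameters accurately \citep{sarkar2021, oymak2022}. Under attacks of probability $p$, unconstrained $\ell_1$- and $\ell_2$-norm estimators have an error of order $\rho^s$ provided that $p<1/(2s)$, where $\rho$ is the contraction factor of the system \citep{kim2025bridging, kim2025system}.

\citet{kim2026defense} removed this coupling between $p$ and $s$ by confining the attacks to the range of a \emph{defense filter}. Their Theorem~1 gives an error of order $(\rho/(1-p))^s$ for every $p<0.5$. Its proof, the only one known to us, minimizes a lower bound on the objective over a nuisance matrix. It bounds the resulting function at one point by Gaussian, Chernoff, and martingale concentration, passes to a sphere by a net, extends outside the sphere by scaling, and ends with two cases for the size of the error.

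In this paper, we prove the same theorem by a more direct route. We make two contributions:
\begin{itemize}
    \item We derive the error bound by summing a single pointwise inequality. Both uniform estimates that this requires follow from one elementary lemma, whose proof is a change of variables and Markov's inequality. The only other concentration tool we quote is Hoeffding's lemma.
    \item We obtain estimates that hold for all parameter values at once. They therefore apply to the data-dependent nuisance matrix and scale, which the original proof treats as fixed (Remark~\ref{rem:uniform}).
\end{itemize}

From \citet{kim2026defense} we keep the decomposition of the output, the bound on its tail, the comparison with an ideal feasible pair, and the idea of truncating the attacks and centering their indicators. Integrating an exponential moment over the parameter is the method of mixtures \citep{robbins1970}, which also underlies PAC-Bayesian bounds \citep{catoni2007}. \citet{oliveira2016} and \citet{mourtada2022} use such bounds in place of nets for sample covariance matrices. Our Lemma~\ref{lem:mixture} is an elementary Lipschitz variant of the penalized bounds for random fields of \citet{spokoiny2009}. We treat overlapping input windows by the splitting device of \citet{hoeffding1963}; see also \citet{janson2004}. A reduction from matrices to vectors similar to the one in our Lemma~\ref{lem:excitation} appears in \citet[Lemma~3]{kim2025bridging}.

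\medskip\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{Im}(\cdot)$ for the range, and $(\cdot)^+$ for the pseudo-inverse. The letter $e$ is always a dimension, and the exponential function is written $\exp$. A condition $T=\tilde\Omega(v)$ means that $T$ exceeds $v$ times suitable constant and logarithmic factors.

\medskip\noindent\textbf{Outline.} Section~\ref{sec:problem} describes the model. Section~\ref{sec:analysis} states the uniform estimates and proves the theorem, and Section~\ref{sec:conclusion} concludes. The four lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

We study the system
\begin{equation}\label{eq:system}
    x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\qquad t=0,1,\dots,
\end{equation}
with state $x_t\in\R^n$, output $y_t\in\R^r$, attack $w_t\in\R^e$, and defense filter $E\in\R^{n\times e}$. The inputs $u_t\sim\mathcal N(0,\sigma^2I_m)$ are independent, with $\sigma>0$. Fix integers $1\le s\le k-1$, and for $t\in\cT:=\{k-1,\dots,T+k-2\}$ define
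\begin{align*}
    G^*&:=[D~~CB~~CAB~\cdots~CA^{k-2}B], & \bU_t&:=[u_t^\top~\cdots~u_{t-k+1}^\top]^\top,\\
    \Gamma&:=[CAE~\cdots~CA^{s-1}E], & \bW_t&:=[w_{t-2}^\top~\cdots~w_{t-s}^\top]^\top.
\end{align*}
Here $G^*$ is the Markov parameter matrix. If $s=1$, then $\Gamma$ and $\bW_t$ are empty and the terms containing them vanish. The constrained $\ell_2$-norm estimator is
\begin{equation}\label{eq:estimator}
    \min_{H\in\R^{e\times r},\;J\in\R^{e\times mk}}\ \sum_{t\in\cT}\|Hy_t-J\bU_t\|_2
    \quad\text{s.t.}\quad HCE=I_e .
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}[Defense filter]\label{as:filter}
$\operatorname{rank}(CE)=e$ and $\operatorname{Im}(CE)\cap\operatorname{Im}(\Gamma)=\{0\}$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stable}
For some $\psi\ge1$ and $\rho\in(0,1)$, we have $\|A^t\|_2\le\psi\rho^t$ for all $t\ge0$.
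\end{assumption}

\begin{assumption}[Sub-Gaussian coordinates]\label{as:subg}
Let $\mathcal F_t:=\bm\sigma\{x_0,(u_\tau,w_\tau)_{\tau<t}\}$. For some $\eta>0$, all coordinates of $x_0$ and $w_t$ satisfy $\Ex\exp(x_{0,i}^2/\eta^2)\le2$ and $\Ex[\exp(w_{t,i}^2/\eta^2)\mid\mathcal F_t]\le2$.
\end{assumption}

\begin{assumption}[Random attack times]\label{as:attack}
There are $\mathrm{Bernoulli}(p)$ variables $\xi_t$, with $p<0.5$, such that $w_t=0$ whenever $\xi_t=0$. Each $\xi_t$ is independent of $\mathcal G_t:=\bm\sigma\{(u_\tau)_{\tau\ge0},(\xi_\tau,w_\tau)_{\tau<t}\}$.
\end{assumption}

These are the assumptions of \citet{kim2026defense}, with the conditioning written out as it is used in the proofs of their Lemmas~1 and~5. The condition $\psi\ge1$ is forced by $t=0$, and their theorem is vacuous for $\rho=0$ because it then requires an infinite horizon. The values of the attacks may depend on the past in any way that these assumptions allow.

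Let $P$ be the orthogonal projector onto $\operatorname{Im}(\Gamma)^\perp$. Assumption~\ref{as:filter} says that $PCE$ is injective, so $H=(PCE)^+P$ satisfies $HCE=I_e$ and $H\Gamma=0$. We denote by $H^*$ a solution of these two equations with the least spectral norm.

Unrolling \eqref{eq:system} gives
\begin{align}
    y_t&=G^*\bU_t+CEw_{t-1}+\Gamma\bW_t+\zeta_t,\label{eq:decomp}\\
    \zeta_t&:=CA^tx_0+\sum_{j=k-1}^{t-1}CA^jBu_{t-1-j}+\sum_{j=s}^{t-1}CA^jEw_{t-1-j}.\label{eq:zeta}
\end{align}
Fix $\delta\in(0,1]$ and set
\[
    q:=(1-p)^s,\qquad \ell:=\log\frac{6T}{\delta},\qquad b:=\eta\sqrt{2e\ell},\qquad
    M:=\frac{\eta\sqrt n+\eta\sqrt e\,\|E\|_2+\sigma\sqrt m\,\|B\|_2}{1-\rho}.
\]
Our estimates require only the deterministic condition
\begin{equation}\label{eq:burnin}
    qT\ge 20\,mk^2\ell .
\end{equation}
Since $\ell>1$, it implies $T\ge2mk$ and $T\ge\ell$. The first lemma controls the attacks and the tail $\zeta_t$.

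\begin{lemma}\label{lem:tail}
Under \eqref{eq:burnin}, with probability at least $1-2\delta/3$,
\[
    \max_{t\in\cT}\|w_{t-1}\|_2\le b
    \qquad\text{and}\qquad
    \sum_{t\in\cT}\|\zeta_t\|_2\le6\psi\rho^s\|C\|_2MT .
\]
\end{lemma}

\section{Theoretical Analysis and Main Result}\label{sec:analysis}

In this section, we split each term of the objective into an excitation part and a centered part, and we bound the sum of each part uniformly. The theorem follows by evaluating these bounds at a minimizer.

\subsection{Objective Decomposition and Uniform Bounds}

Let $z,w\in\R^e$ and $\xi\in\{0,1\}$ satisfy $\|w\|_2\le b\xi$. Then
\begin{equation}\label{eq:pointwise}
    (1-2p)(1-\xi)\|z\|_2\le(1-p)\bigl(\|z+w\|_2-\|w\|_2\bigr)+(\xi-p)\min\{\|z\|_2,b\}.
\end{equation}
Indeed, for $\xi=0$ we have $w=0$, and \eqref{eq:pointwise} follows from $\min\{\|z\|_2,b\}\le\|z\|_2$. For $\xi=1$, it states that $\|w\|_2-\|z+w\|_2$ is at most $\|z\|_2$ and at most $b$.

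Optimality will control the first term on the right of \eqref{eq:pointwise}. For the other two terms we use the following lemma.

\begin{lemma}\label{lem:mixture}
Let $|\cdot|$ be a norm on $\R^d$, and let $f:\R^d\to\R$ be a random function that is $L$-Lipschitz for this norm, where $L\ge0$ is an integrable random variable. Suppose that $\Ex\exp f(\theta)\le1$ for each fixed $\theta$. Then, for $\varepsilon\in(0,1]$, with probability at least $1-\varepsilon$,
\[
    f(\theta)\le|\theta|+(d+1)\log\frac{2+\Ex L}{\varepsilon}\qquad\text{for all }\theta\in\R^d .
\]
\end{lemma}

Its first application shows that the inputs remain exciting at times preceded by $s$ attack-free steps. Let $\chi_t:=\prod_{i=1}^s(1-\xi_{t-i})$ be the indicator of such a time.

\begin{lemma}\label{lem:excitation}
Under \eqref{eq:burnin}, with probability at least $1-\delta/6$,
\[
    \sum_{t\in\cT}\chi_t\|K\bU_t\|_2\ge\frac{q\sigma T}{4}\|K\|_F\qquad\text{for all }K\in\R^{e\times mk}.
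\]
\end{lemma}

The second application bounds the centered part. For $K\in\R^{e\times mk}$ and $Q\in\R^{e\times e(s-1)}$, let
\[
    g(K,Q):=\sum_{t\in\cT}(\xi_{t-1}-p)\min\{\|K\bU_t+Q\bW_t\|_2,\,b\},
\]
and set
\[
    \Lambda:=\log\frac{6T}{(1-2p)\rho^s\delta},\qquad
    \Delta:=b\sqrt{\frac{e(mk+es)\Lambda}{T}} .
\]

\begin{lemma}\label{lem:fluctuation}
Under \eqref{eq:burnin}, with probability at least $1-\delta/6$,
\[
    g(K,Q)\le(1-2p)\sigma\|K\|_F+\rho^s\eta\sqrt e\,\|Q\|_2+T\Delta\qquad\text{for all }K,Q .
\]
\end{lemma}

\subsection{Main Finite-Sample Guarantee}

Part (b) below is Theorem~1 of \citet{kim2026defense}, whose $\mathcal O(\cdot)$ notation absorbs the factor $70\psi$. Its condition on $T$ involves the estimate $\hat H$, so we state that condition inside the high-probability event.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the following statements hold for every minimizer $(\hat H,\hat J)$ of \eqref{eq:estimator}, where $\hat K:=\hat HG^*-\hat J$ and $h:=\|\hat H\|_2+\|H^*\|_2$.
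\begin{enumerate}
    \item[\textup{(a)}] If \eqref{eq:burnin} holds, then
    \begin{equation}\label{eq:explicit}
        \|\hat K\|_F\le\frac{35\psi\rho^s\|C\|_2Mh+5\Delta}{(1-2p)(1-p)^s\sigma}.
    \end{equation}
    \item[\textup{(b)}] If
    \begin{equation}\label{eq:horizon}
        T=\tilde\Omega\biggl(\frac{emk^2s}{(1-p)^{s-1}}+\frac{\eta^2e\,(emks)^2}{\rho^{2s}h^2}\biggr),
    \end{equation}
    then
    \begin{equation}\label{eq:error}
        \|\hat K\|_F\le70\psi\Bigl(\frac{\rho}{1-p}\Bigr)^s\frac{(1-p)\,h\,\nu}{(1-\rho)(1-2p)},
    \end{equation}
    where $\nu:=\sqrt m\,\|B\|_2\|C\|_2+\bigl(1+\eta\sqrt n\,\|C\|_2+\eta\sqrt e\,\|C\|_2\|E\|_2\bigr)/\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We work on the intersection of the events in Lemmas~\ref{lem:tail}, \ref{lem:excitation}, and~\ref{lem:fluctuation}, which has probability at least $1-\delta$. Put $z_t:=\hat K\bU_t+\hat H\Gamma\bW_t$. By \eqref{eq:decomp}, the residual of $(\hat H,\hat J)$ at time $t$ is $z_t+w_{t-1}+\hat H\zeta_t$, while that of the feasible pair $(H^*,H^*G^*)$ is $w_{t-1}+H^*\zeta_t$. Optimality and the triangle inequality give
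\[
    \sum_{t\in\cT}\bigl(\|z_t+w_{t-1}\|_2-\|w_{t-1}\|_2\bigr)\le h\sum_{t\in\cT}\|\zeta_t\|_2 .
\]
If $\chi_t=1$, then $\xi_{t-1}=0$ and $z_t=\hat K\bU_t$. Summing \eqref{eq:pointwise} with $(z,w,\xi)=(z_t,w_{t-1},\xi_{t-1})$ therefore yields
\[
    (1-2p)\sum_{t\in\cT}\chi_t\|\hat K\bU_t\|_2\le h\sum_{t\in\cT}\|\zeta_t\|_2+g(\hat K,\hat H\Gamma).
\]
Inserting the three lemmas, we obtain
\[
    (1-2p)\sigma\Bigl(\frac{qT}{4}-1\Bigr)\|\hat K\|_F
    \le6\psi\rho^s\|C\|_2MhT+\rho^s\eta\sqrt e\,\|\hat H\Gamma\|_2+T\Delta .
\]
On the left, $qT/4-1\ge qT/5$ by \eqref{eq:burnin}. On the right, $\|\Gamma\|_2\le\psi\|C\|_2\|E\|_2/(1-\rho)$, so the middle term is at most $\psi\rho^s\|C\|_2Mh$. This proves \eqref{eq:explicit}.

(b) Let $\Lambda_1:=\log\frac{6T}{(1-2p)\rho\delta}$. With its hidden factors displayed, \eqref{eq:horizon} is the condition\footnote{The dependence of the logarithms on $T$ can be removed in the usual way. For $a,c\ge1$, we have $T\ge a\log^2(cT)$ as soon as $T\ge c_0a\log^2(2ac)$, where $c_0$ is an absolute constant.}
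\[
    T\ge\frac{40\,emk^2s}{(1-p)^{s-1}}\,\ell+\frac{4\eta^2e\,(emks)^2}{\rho^{2s}h^2}\,\Lambda_1^2 .
\]
The first term ensures \eqref{eq:burnin}, because $2(1-p)\ge1$. Since $\ell\le\Lambda_1$, $\Lambda\le s\Lambda_1$, and $mk+es\le2emk$, the second term ensures
\[
    \Delta^2=\frac{2\eta^2e^2(mk+es)\ell\Lambda}{T}\le\frac{4\eta^2e^3mks\,\Lambda_1^2}{T}\le\rho^{2s}h^2 .
\]
The numerator in \eqref{eq:explicit} is then at most $35\psi\rho^sh(1+\|C\|_2M)\le35\psi\rho^sh\sigma\nu/(1-\rho)$. Using $2(1-p)\ge1$ once more gives \eqref{eq:error}.
\end{proof}

\subsection{Remarks on the Original Analysis}

\begin{remark}[Uniformity]\label{rem:uniform}
In the proof of Lemma~5 of \citet{kim2026defense}, the martingale bound is obtained for a fixed nuisance matrix, our $Q$. An infimum over that matrix is then taken, although the exceptional event depends on it. In addition, their Lemma~6 is proved for a deterministic $h$ and applied with $h=\|\hat H\|_2+\|H^*\|_2$. Both steps call for a further uniformity argument. Here, Lemma~\ref{lem:fluctuation} holds for all $Q$ simultaneously, and none of our events involves $h$.
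\end{remark}

\begin{remark}[Shorter horizon]
The proof of \eqref{eq:error} uses only \eqref{eq:burnin} and $\Delta\le\rho^sh$. Hence \eqref{eq:horizon} can be weakened to
\[
    T=\tilde\Omega\biggl(\frac{mk^2}{(1-p)^{s-1}}+\frac{\eta^2e^2s\,(mk+es)}{\rho^{2s}h^2}\biggr).
\]
Replacing $h$ by its lower bound $\|H^*\|_2$ gives a deterministic sufficient condition.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the defense-filter error bound of \citet{kim2026defense} for every $p<0.5$, with explicit constants. A pointwise inequality reduces the theorem to a tail estimate and two uniform estimates, and one integration lemma provides both of the latter. That lemma applies on the entire parameter space, so no preliminary bound on the estimate is needed.

\appendix

\section{Proofs in Section \ref{sec:problem}}

\subsection{Proof of Lemma \ref{lem:tail}}

\begin{proof}
Let $X$ be a variable of one of the three kinds $\|x_0\|_2/(\eta\sqrt n)$, $\|u_t\|_2/(2\sigma\sqrt m)$, and $\|w_t\|_2/(\eta\sqrt e)$. Since $X^2$ is an average over coordinates, convexity gives $\Ex\exp(X^2)\le2$, conditionally on $\mathcal F_t$ for the third kind. In particular, $\Pb(\|w_t\|_2>b)\le2\exp(-2\ell)\le\delta/(6T)$, so the first claim fails with probability at most $\delta/6$.

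As $X\le X^2+1/4$, we also have $\Ex\exp(X)\le\exp(1)$, with the same conditioning. By independence or the tower rule, a sum $S$ of at most $2T$ successive variables of one kind satisfies $\Ex\exp(S)\le\exp(2T)$. Hence $\Pb(S>3T)\le\exp(-T)\le\delta/6$.

As $t$ ranges over $\cT$, each of $x_0$, $u_\tau$, and $w_\tau$ appears in \eqref{eq:zeta} at most once with each power $A^j$, and only with $j\ge s$ and $\tau<2T$. Assumption~\ref{as:stable} thus gives
\[
    \sum_{t\in\cT}\|\zeta_t\|_2\le\frac{\psi\rho^s\|C\|_2}{1-\rho}
    \Bigl(\|x_0\|_2+\|B\|_2\sum_{\tau<2T}\|u_\tau\|_2+\|E\|_2\sum_{\tau<2T}\|w_\tau\|_2\Bigr).
\]
The bound $S\le3T$ for each of the three kinds proves the second claim, with failure probability at most $\delta/2$.
\end{proof}

\section{Proofs in Section \ref{sec:analysis}}

\subsection{Proof of Lemma \ref{lem:mixture}}

\begin{proof}
Scale Lebesgue measure so that $\int\exp(-|\theta|)\,d\theta=1$, and let $Z:=\int\exp(f(\theta)-|\theta|)\,d\theta$. By Tonelli's theorem, $\Ex Z\le1$. The function $f-|\cdot|$ is $(1+L)$-Lipschitz, so for every $\theta_0$,
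\[
    Z\ge\exp\bigl(f(\theta_0)-|\theta_0|\bigr)\int\exp\bigl(-(1+L)|\theta-\theta_0|\bigr)\,d\theta
    =\frac{\exp(f(\theta_0)-|\theta_0|)}{(1+L)^d}.
\]
Thus $\exp(f(\theta_0)-|\theta_0|)\le(Z+1+L)^{d+1}$ for all $\theta_0$. By Markov's inequality, $Z+1+L\le(2+\Ex L)/\varepsilon$ with probability at least $1-\varepsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:excitation}}

\begin{proof}
Let $\gamma\sim\mathcal N(0,1)$ and $\varphi(x):=1-\Ex\exp(-x|\gamma|)$ for $x\ge0$. The function $\varphi$ is $1$-Lipschitz, and $\varphi(1)=1-2\exp(1/2)\Pb(\gamma>1)>0.47$. For $a\in\R^{mk}$, define
\[
    Y_t(a):=q\varphi(\|a\|_2)-\chi_t|a^\top\bU_t|/\sigma,\qquad f(a):=\frac1k\sum_{t\in\cT}Y_t(a).
\]
By Assumption~\ref{as:attack}, all the variables $u_\tau$ and $\xi_\tau$ are mutually independent. It follows that $\Ex\exp(-\chi_t|a^\top\bU_t|/\sigma)=1-q\varphi(\|a\|_2)$, and so $\Ex\exp Y_t(a)\le1$. Moreover, $Y_t(a)$ depends only on $(u_\tau,\xi_\tau)$ with $t-k<\tau\le t$. The terms in one residue class modulo $k$ are therefore independent, and their sum has exponential moment at most $1$. Since $f(a)$ is the average of these $k$ sums, convexity gives $\Ex\exp f(a)\le1$.

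In the Euclidean norm, $f$ has the Lipschitz constant $L=\sum_{t\in\cT}(1+\|\bU_t\|_2/\sigma)$, and $\Ex L\le T(1+\sqrt{mk})\le T^2$. Apply Lemma~\ref{lem:mixture} with $\varepsilon=\delta/6$, for which the logarithm is at most $2\ell$. On the resulting event, every unit vector $a$ satisfies $f(a)\le1+2(mk+1)\ell\le4mk\ell$. By \eqref{eq:burnin}, this gives
\[
    \frac1\sigma\sum_{t\in\cT}\chi_t|a^\top\bU_t|\ge0.47\,qT-4mk^2\ell\ge\frac{qT}{4}.
\]
Finally, if $K$ has rows $a_1^\top,\dots,a_e^\top$, the triangle inequality in $\R^e$ and homogeneity yield
\[
    \sum_{t\in\cT}\chi_t\|K\bU_t\|_2
    \ge\biggl(\sum_{i=1}^e\Bigl(\sum_{t\in\cT}\chi_t|a_i^\top\bU_t|\Bigr)^2\biggr)^{1/2}
    \ge\frac{q\sigma T}{4}\|K\|_F. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:fluctuation}}

\begin{proof}
Hoeffding's lemma \citep{hoeffding1963} states that a centered variable $X$ with values in an interval of length $b$ satisfies $\Ex\exp(\lambda X)\le\exp(\lambda^2b^2/8)$ for all real $\lambda$. Fix $(K,Q)$. The $t$-th summand of $g(K,Q)$ is $\mathcal G_t$-measurable, and it is the product of $\xi_{t-1}-p$ and a $\mathcal G_{t-1}$-measurable factor in $[0,b]$. By Assumption~\ref{as:attack}, Hoeffding's lemma applies to it conditionally on $\mathcal G_{t-1}$. For any fixed $\lambda>0$, the tower rule then shows that
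\[
    f:=\lambda g-\lambda^2b^2T/8\qquad\text{satisfies}\qquad\Ex\exp f(K,Q)\le1 .
\]
For the norm $|(K,Q)|:=\lambda\bigl((1-2p)\sigma\|K\|_F+\rho^s\eta\sqrt e\,\|Q\|_2\bigr)$, the function $f$ has the Lipschitz constant
\[
    L=\sum_{t\in\cT}\Bigl(\frac{\|\bU_t\|_2}{(1-2p)\sigma}+\frac{\|\bW_t\|_2}{\rho^s\eta\sqrt e}\Bigr),
    \qquad
    \Ex L\le\frac{T(\sqrt{mk}+\sqrt s)}{(1-2p)\rho^s}\le\frac{T^2}{(1-2p)\rho^s}.
\]
Here we used $\Ex w_{t,i}^2\le\eta^2$, a consequence of Assumption~\ref{as:subg}. The pairs $(K,Q)$ form a space of dimension $d$ with $d+1\le N:=e(mk+es)$. Apply Lemma~\ref{lem:mixture} with $\varepsilon=\delta/6$, for which the logarithm is at most $2\Lambda$, and divide by $\lambda$. On the resulting event, for all $K$ and $Q$,
\[
    g(K,Q)\le(1-2p)\sigma\|K\|_F+\rho^s\eta\sqrt e\,\|Q\|_2+\frac{\lambda b^2T}{8}+\frac{2N\Lambda}{\lambda}.
\]
With $\lambda=(4/b)\sqrt{N\Lambda/T}$, the last two terms sum to $b\sqrt{N\Lambda T}=T\Delta$.
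\end{proof}

\end{document}
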